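\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title[Optimal vaccination with waning immunity]{Optimal vaccination with waning immunity\\ under an ICU constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the number of vaccine doses needed to keep an epidemic below an ICU (intensive care unit) threshold. The vaccination rate is bounded, and immunity wanes at rate $\omega$ after vaccination and at rate $\alpha$ after infection. Assume that $\alpha\le\omega$, that initially the infected class grows and the recovered class does not shrink, and that the threshold exceeds the least one that can be respected. We prove that, on any finite horizon, a nonzero optimal control has one of two forms. It is either a single campaign at the maximal rate, or such a campaign followed by a period in which prevalence is held at the threshold and then by a second, closing campaign at the maximal rate. The closing campaign is never absent from the second form. The same holds on the infinite horizon if $\omega>0$ and the threshold exceeds the endemic prevalence. The condition $\alpha\le\omega$ is sharp: whenever $\alpha>\omega>0$, the classification fails for suitable data. The proof allows the planner to revoke protection at no cost and shows that this option has no value.
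\end{abstract}

\maketitle

\section{Introduction}

A vaccination programme against a respiratory infection often has two features at once. Its purpose is to keep hospitals from being overloaded, and the protection it gives lasts only some months. This paper determines the structure of the cheapest such programme in a compartmental model.

When immunity is permanent, as in the SIR model of Kermack and McKendrick \cite{KM}, optimal vaccination starts immediately, proceeds at the maximal rate and then stops \cite{MW,Be,HD}. Della Rossa, Freddi and Goreac \cite{DFG} proved that this remains true under an ICU constraint, and their paper is our starting point. They stress the contrast with non-pharmaceutical interventions, for which the optimal policy waits and then holds prevalence at the threshold until herd immunity is reached \cite{MSW,AFG}. A vaccine with waning protection lies between a permanent vaccine and a measure that acts only while it is applied. It is therefore natural to ask which of the two policies it calls for. We show that in general it calls for neither.

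Vaccination with waning immunity has been studied through elimination thresholds \cite{EB,FCG}, by dynamic programming for strictly convex costs \cite{FFT}, and numerically \cite{Gr}. Singular controls in a model with reinfection are examined in \cite{MHGH}. For permanent immunity, early vaccination is also optimal in the age-structured model of \cite{ADP}, while delays and pauses can be optimal if the objective is the eradication time \cite{BBSG,PJK}. We know of no earlier classification of the optimal controls when waning and a state constraint are both present.

We consider the system
\begin{equation}\label{eq:model}
\begin{cases}
s'=-\beta si-vs+\omega w+\alpha r,\\
i'=\beta si-\gamma i,\\
r'=\gamma i-\alpha r,\\
w'=vs-\omega w.
\end{cases}
\end{equation}
Here $s,i,r,w$ are the densities of susceptible, infectious, recovered and vaccine-protected individuals, with nonnegative initial values $s_0,i_0,r_0,w_0$ of sum one. The control $v$ is measurable with values in $[0,v_M]$, where $v_M>0$. The case $\alpha=\omega=0$ is the model of \cite{DFG}, and $\alpha=\omega>0$ is the SIRS model. After measuring time in units of $1/\gamma$ and densities in units of $\gamma/\beta$, we may and do assume that
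\[
\beta=\gamma=1,\qquad s+i+r+w=K,
\]
where $K$ is the basic reproduction number. Herd immunity then corresponds to $s=1$, and the endemic prevalence without vaccination is
\[
i_*:=\frac{\alpha(K-1)}{1+\alpha}.
\]
The epidemic is assumed to be initially growing, in the sense that
\begin{equation}\label{eq:init}
s_0>1,\qquad i_0>0,\qquad i_0\ge\alpha r_0 .
\end{equation}
The last inequality is automatic for a new pathogen ($r_0=0$) and for $\alpha=0$.

Given $T\in(0,\infty]$, problem $\cP^T$ consists in minimizing the number of doses
\[
J_T(v)=\int_0^T v(t)s(t)\,dt
\]
over the \emph{feasible} controls, namely those for which $i\le i_M$ up to time $T$. Let $i_{\min}$ be the height of the first peak of $i$ under $v\equiv v_M$. We show in Section~\ref{sec:via} that, for $\alpha\le\omega$, this is the least threshold that can be respected for all times.

\begin{theorem}\label{thm:main}
Assume $0\le\alpha\le\omega$, \eqref{eq:init} and $i_M>i_{\min}$. Let either $T<\infty$, or $T=\infty$, $\omega>0$ and $i_M>i_*$. Then $\cP^T$ has an optimal control with finite cost, and every nonzero optimal control has one of the following forms.
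\begin{enumerate}[label=\textup{(\Roman*)},leftmargin=*]
\item There are times $0\le t_1<t_4<T$ such that $v=v_M$ on $(t_1,t_4)$ and $v=0$ elsewhere.
\item There are times $0\le t_1<t_2<t_3<t_4<T$ such that
\[
v=\begin{cases}
0&\text{on }(0,t_1),\\
v_M&\text{on }(t_1,t_2),\\
\omega w+\alpha r-i_M&\text{on }(t_2,t_3),\text{ where }i=i_M,\\
v_M&\text{on }(t_3,t_4),\text{ where }i<i_M,\\
0&\text{on }(t_4,T).
\end{cases}
\]
\end{enumerate}
In both cases $i=i_M$ at some time after $t_4$.

Conversely, for all $\alpha>\omega>0$ and $K>1$ there are data satisfying \eqref{eq:init} and $i_M>i_{\min}$, with $T<\infty$, for which the optimal controls are nonzero and have neither form.
\end{theorem}

The interval $(t_3,t_4)$, which we call the \emph{closing campaign}, has no counterpart in \cite{DFG} or \cite{MSW}. It is never optimal to hold the threshold until the required vaccination rate has tapered to zero. The planner returns to the maximal rate, pushes prevalence below the threshold, and lets it come back with no further doses. The pattern resembles the block--flow--block strategies of optimal trade execution with a decaying price impact \cite{OW}.

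We also prove three complements. If $v_M>\omega(K-1)$, $\omega>0$, and the threshold is small but larger than $i_*$, then a small outbreak of a new pathogen leads to all five phases of (II), including the initial wait (Proposition~\ref{prop:five}). If $\alpha>0$, a cost of infections below an explicit bound leaves the infinite-horizon optimal controls unchanged (Corollary~\ref{cor:inf}). If $i_{\min}<i_M<i_*$, the holding phase fills all but a bounded part of a long horizon (Theorem~\ref{thm:endemic}). Our cost counts doses, whereas \cite{DFG} counts the effort $\int v\,dt$. Remark~\ref{rem:sirs} shows that the new phases are caused by waning and not by this choice. We make no claim of uniqueness.

The main difficulty is that waning makes both the state and the adjoint system oscillate. The switching function could then change sign many times, which would allow one campaign for each wave. We enlarge the problem by letting the planner revoke protection for free. That free disposal makes a shadow price nonnegative is a classical idea in economics. Here, because $\alpha\le\omega$, this sign makes the switching function unimodal between contacts with the constraint. It also implies that revocation does not lower the minimal cost, so the sign is inherited by every solution of the original problem.

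Section~\ref{sec:qual} collects properties of the trajectories and Section~\ref{sec:via} deals with viability. The finite and the infinite horizon are treated in Sections~\ref{sec:pmp} and~\ref{sec:inf}. Theorem~\ref{thm:main} is the union of Theorems~\ref{thm:finite}, \ref{thm:sharp} and~\ref{thm:infinite}.

\textbf{Notation.} Controls are identified when they agree almost everywhere, and $x^+=\max\{x,0\}$. The infimum in $\cP^T$ is denoted by $V_T$. Condition \eqref{eq:init} is always in force, and so is $0\le\alpha\le\omega$, except in Subsection~\ref{ss:sharp}.

\section{Qualitative properties of the trajectories}\label{sec:qual}

For every control, \eqref{eq:model} has a unique global solution. Its components are nonnegative, $s$ and $i$ are positive, and $i$ is of class $C^1$. We set
\[
\sigma:=s-1,\qquad y:=\log i,\qquad \rho:=i-\alpha r,\qquad
G:=\omega(K-1)-(1+\omega)i-(\omega-\alpha)r .
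\]
Then
\begin{equation}\label{eq:rho}
y'=\sigma,\qquad r'=\rho,\qquad (e^{\alpha t}\rho)'=e^{\alpha t}i\sigma .
\end{equation}
Eliminating $w$, respectively $r$, from the first equation of \eqref{eq:model} gives
\begin{align}
\sigma'&=G-(i+\omega)\sigma-vs,\label{eq:s1}\\
\sigma'&=(1+\alpha)(i_*-i)+(\omega-\alpha)w-(i+\alpha)\sigma-vs.\label{eq:s2}
\end{align}
When $\sigma=0$ we have $G=\omega w-\rho=\omega w+\alpha r-i$. This is the vaccination rate that keeps prevalence constant.

If $\alpha>0$, substituting $w=K-1-y'-i-r$ and $r=(i-r')/\alpha$ in the last term of $vs=w'+\omega w$ yields the balance law
\begin{equation}\label{eq:bal}
vs=\chi\,(i_*-i)+\Theta',\qquad
\chi:=\frac{\omega(1+\alpha)}{\alpha},\qquad
\Theta:=w+\frac{\omega}{\alpha}r-\omega y .
\end{equation}
The function $\Theta$ is bounded below, since $i\le K$. None of these identities requires $\alpha\le\omega$.

\begin{lemma}[no return to a peak]\label{lem:noreturn}
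Let $\sigma(a)=0$, $i\le i(a)$ on $[a,b]$ and $i(b)=i(a)$. Suppose that on $[a,b]$ either $v\equiv0$, or $v\equiv v_M$ and $(\omega-\alpha)\rho\ge0$. Then $i$ is constant on $[a,b]$.
\end{lemma}

\begin{proof}
By \eqref{eq:s2} in the first case and by \eqref{eq:s1} in the second,
\begin{equation}\label{eq:osc}
y''+D(t)y'+\kappa e^y=B(t),
\end{equation}
with a constant $\kappa>0$, $D>0$ and $B'\le0$. Indeed, $B'=-(\omega-\alpha)\omega w$ in the first case and $B'=-(\omega-\alpha)\rho$ in the second. The energy
\[
\mathcal E=\tfrac12(y')^2+\kappa\big(e^y-e^{y(a)}\big)+B\,\big(y(a)-y\big)
\]
satisfies $\mathcal E'=-D(y')^2+B'\,(y(a)-y)\le-D(y')^2$. Since $\mathcal E(a)=0\le\mathcal E(b)$, we get $y'\equiv0$.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $\sigma(a)=0$.
\begin{enumerate}[leftmargin=*]
\item If $G(a)\le0$, the null control keeps $i\le i(a)$ on $[a,\infty)$.
\item If $0<G(a)\le v_M$ and $\rho(a)\ge0$, the feedback $v=G$ is admissible and keeps $i$ constant as long as $G>0$. Along it, $G$ reaches $0$ in finite time if $i(a)>i_*$, and never does if $i(a)<i_*$.
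\end{enumerate}
\end{lemma}

\begin{proof}
(1) Under the null control $y$ is real analytic, and \eqref{eq:osc} holds with $B\le B(a)\le\kappa e^{y(a)}$. If $y$ is not constant, then $y-y(a)$ has a strict sign just after $a$. The sign cannot be positive, for then $y''+Dy'<0$ and $y'(a)=0$ would give $y'<0$. So it is negative, and by Lemma~\ref{lem:noreturn} it stays negative.

(2) By \eqref{eq:s1}, the feedback keeps $\sigma=0$. By \eqref{eq:rho} it keeps $\rho\ge0$, so $G'=-(\omega-\alpha)\rho\le0$ and $v\le v_M$. If $\alpha>0$ and the feedback lasts forever, then $r\to i(a)/\alpha$ and $G\to\chi(i_*-i(a))$. Since $r\le i(a)/\alpha$, this number is in any case a lower bound for $G$. Both claims follow. If $\alpha=0$, then $i_*=0$ and $r$ grows linearly, which cannot last forever.
\end{proof}

\section{Viability and existence of optimal controls}\label{sec:via}

The \emph{rising phase} of a control $v$ is the maximal interval $[0,t^v)$, possibly unbounded, on which $\sigma>0$. The \emph{first peak} is $P(v):=\sup_{t<t^v}i(t)$. We put
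\[
i_{\min}:=P(v_M),\qquad i_{\max}:=P(0).
\]
By \eqref{eq:init} and \eqref{eq:rho}, $\rho(t)>0$ for finite $t\in(0,t^v]$. Since $i$ is bounded, the infimum of $\sigma$ over the rising phase is $0$. If $t^v<\infty$, then $G(t^v)\le v_M$, because otherwise \eqref{eq:s1} would give $\sigma'>0$ near $t^v$.

\begin{theorem}\label{thm:via}
The following statements hold.
\begin{enumerate}[leftmargin=*]
\item A control feasible on $[0,\infty)$ exists if and only if $i_M\ge i_{\min}$. The null control is feasible on $[0,\infty)$ if and only if $i_M\ge i_{\max}$.
\item If $\alpha>0$ and $i_M>i_{\min}$, then $\bar v:=\chi(i_*-i_M)<v_M$.
\item If $i_{\min}<i_M<i_{\max}$, then for some $\tau>0$ the control $v_M1_{(\tau,\infty)}$ has a bounded rising phase and first peak $i_M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In the rising phase we can use $y$ as the independent variable:
\begin{equation}\label{eq:yclock}
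\frac{d\sigma}{dy}=\frac{G-v(1+\sigma)}{\sigma}-e^y-\omega,\qquad
\frac{dr}{dy}=\frac{e^y-\alpha r}{\sigma}.
\end{equation}
On $\{\sigma>0,\ \alpha r\le e^y\}$ the first right-hand side is nonincreasing in $r$ and in $v$, and the second is nonincreasing in $\sigma$. The system is thus cooperative in $(\sigma,-r)$. By the Kamke--M\"uller comparison theorem \cite[\S10]{Wa}, the control $v_M$ gives the smallest $\sigma$ at each common level $y$. No rising phase can therefore end below $i_{\min}$, that is, $P(v)\ge i_{\min}$ for all $v$.

Conversely, apply $v_M$ during its rising phase. If this phase ends, continue with Lemma~\ref{lem:hold}(2) while $G>0$, and then with Lemma~\ref{lem:hold}(1). This keeps $i\le i_{\min}$. The claim on the null control follows from Lemma~\ref{lem:hold}(1).

(2) In the rising phase of $v_M$ the function $G$ decreases. Its final or limiting value is at most $v_M$, since otherwise \eqref{eq:s1} would keep $\sigma$ away from $0$. As $\alpha r\le i\le i_{\min}$ in this phase, that value is at least $\chi(i_*-i_{\min})>\bar v$.

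(3) Let $\tau_M$ be the time at which the uncontrolled prevalence first reaches $i_M$. For $\tau\in[0,\tau_M]$ let $P_\tau$ be the first peak of $v_M1_{(\tau,\infty)}$. Then $P_0<i_M<P_{\tau_M}$, and $P_\tau$ is lower semicontinuous in $\tau$ by continuous dependence.

To prove upper semicontinuity, let $t>\tau$ belong to the rising phase, and let $\Delta$ be a later increase of $y$ within this phase. Meanwhile $G$ has dropped by at least $i_0\Delta$. Integrating $d(\sigma^2/2)/dy\le G-v_M$ gives
\begin{equation}\label{eq:usc}
i_0\Delta^2\le\sigma(t)^2+2\big(G(t)-v_M\big)^+\Delta .
\end{equation}
We can choose $t$ with $\sigma(t)$ arbitrarily small and $\sigma'(t)\le0$. Then $(G(t)-v_M)^+$ is also small, by \eqref{eq:s1}. Both quantities stay small when $\tau$ is slightly perturbed, so \eqref{eq:usc} gives upper semicontinuity. Hence $P_\tau=i_M$ for some $\tau$.

If this rising phase were unbounded, then $i\to i_M$ and $\alpha r\to i_M$. This forces $\alpha>0$ and $G\to\bar v<v_M$. But then $\sigma'\le G-v_M$ brings $\sigma$ to $0$ in finite time, a contradiction.
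\end{proof}

For $T<\infty$, the dynamics and the running cost are affine in $v$ and the trajectories are uniformly Lipschitz. By weak* compactness of the controls, as in \cite[Section~3.2]{DFG}, problem $\cP^T$ has a solution as soon as it has a feasible control.

\section{Optimal controls on a finite horizon via Pontryagin's principle}\label{sec:pmp}

In this section $T<\infty$ and $i_M>i_{\min}$.

\subsection{An enlarged problem and its necessary conditions}

Every solution of \eqref{eq:model} satisfies $s\ge\underline s:=e^{-(K+v_M)T}$ on $[0,T]$. Fix a smooth $\phi:\R\to(0,\infty)$ with bounded derivative such that $\phi(s)=s$ for $s\ge\underline s$. We add a control $\ell\in[0,L]$, which revokes protection, and consider
\begin{equation}\label{eq:relaxed}
w'=v\phi(s)-\omega w-\ell,\qquad r'=e^y-\alpha r,\qquad y'=s-1,
\end{equation}
where $s:=K-w-r-e^y$, with the same initial state as before. No sign is imposed on $w$ or $s$. The quantities $i=e^y$, $\sigma$, $\rho$ and $G$ keep their definitions, and \eqref{eq:s1} becomes
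\begin{equation}\label{eq:s3}
\sigma'=G-(i+\omega)\sigma-v\phi(s)+\ell .
\end{equation}
On any interval $[0,t]$ on which $\ell\equiv0$, the solution of \eqref{eq:relaxed} is that of \eqref{eq:model}.

For $\eps\ge0$, problem $\cR_\eps$ consists in minimizing
\[
\int_0^Tv\phi(s)\,dt+\eps c
\]
over $v$, $\ell$ and the real number $c\le\log i_M$, subject to $y\le c$ on $[0,T]$. The term $\eps c$ will ensure a nonzero multiplier for the state constraint. A \emph{contact time} is a time at which $y=c$. Since $s_0>1$, the time $0$ is not a contact time. At a contact time in $(0,T)$ we have $\sigma=0$, and $\sigma'$ cannot be positive almost everywhere in a neighbourhood.

Along feasible processes $i\le i_M$ and $0\le r\le r_0+i_MT$. Hence
\begin{equation}\label{eq:growth}
|\sigma'-\ell|\le C_0(1+|\sigma|),
\end{equation}
with $C_0$ independent of $L$ and $\eps$. For fixed $L$ the feasible trajectories are thus uniformly Lipschitz, and $\cR_\eps$ has a solution by weak* compactness.

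\begin{lemma}\label{lem:L}
Let $\delta>0$. If $L$ is large enough, then for every feasible process, any open interval on which $\ell\equiv L$ is shorter than $\delta$ and contains no contact time.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, $\sigma\ge-C$ on $[0,T]$ with $C$ independent of $L$. Where $\ell=L$, we have $\sigma'\ge L/2$ whenever $|\sigma|\le L/(2C_0)-1$. For large $L$ this excludes contact times. If $\ell\equiv L$ on $(a,a+\delta)$, it also gives
\[
\sigma(t)\ge\min\{-C+L(t-a)/2,\ L/(2C_0)-1\}\qquad\text{on }(a,a+\delta).
\]
For large $L$ this contradicts $\int_0^{a+\delta}\sigma\,dt\le\log(i_M/i_0)$.
\end{proof}

We write the adjoint variables of $(w,r,y)$ as $(-m,-p,\zeta)$. Thus $m$ is the shadow value of a vaccinated individual and $p$ is that of a recovered one. The Hamiltonian is
\[
H=(p_0-m)v\phi(s)+m(\omega w+\ell)-p\rho+\zeta\sigma .
\]
Treating $c$ as a constant state, the maximum principle with state constraints reads as follows.

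\begin{lemma}[{\cite[Theorem 9.3.1]{Vi}}]\label{lem:pmp}
For every solution of $\cR_\eps$ there are $p_0\in\{0,1\}$, $h\in\R$, a finite measure $\mu\ge0$ on $[0,T]$, Lipschitz functions $m,p$ and a function $\zeta$ of bounded variation with the following properties.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item \emph{(adjoint equations)} With $\xi:=\zeta-v_M\phi'(s)(m-p_0)^+$,
\[
m'=\omega m-\xi,\qquad p'=\alpha p-\xi,\qquad d\zeta=i(\xi+p)\,dt-d\mu .
\]
\item \emph{(transversality)} $m(T)=p(T)=\zeta(T^+)=0$, and $\mu([0,T])\ge p_0\eps$, with equality if $c<\log i_M$.
\item \emph{(complementarity and non-degeneracy)} $\mu$ is supported on the contact times, and $p_0+\mu([0,T])>0$.
\item \emph{(minimality)} Almost everywhere, $v=v_M$ if $m>p_0$ and $v=0$ if $m<p_0$, while $\ell=0$ if $m>0$ and $\ell=L$ if $m<0$.
\item \emph{(constancy of the Hamiltonian)} $H=h$ almost everywhere.
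\end{enumerate}
\end{lemma}

Letting $t\to T^-$ in (E) gives $h=\sigma(T)\mu(\{T\})$. If $T$ is a contact time, then $\sigma(T)\ge0$. Therefore
\begin{equation}\label{eq:h}
h\ge0 .
\end{equation}
By (A), the difference $q:=p-m$ solves $q'=\alpha q-(\omega-\alpha)m$, so that
\begin{equation}\label{eq:q}
q(t)=(\omega-\alpha)\int_t^Te^{-\alpha(\tau-t)}m(\tau)\,d\tau .
\end{equation}

\subsection{The sign of the switching function}

\begin{lemma}\label{lem:sign}
There is $L$, independent of $\eps$, such that all multipliers in Lemma~\ref{lem:pmp} satisfy $p\ge m\ge0$ on $[0,T]$.
\end{lemma}

\begin{proof}
The constants in this proof depend only on the data of $\cP^T$. Suppose that $M:=-\min m>0$. By \eqref{eq:q},
\begin{equation}\label{eq:plow}
p\ge-(1+\omega T)M\qquad\text{on }[0,T].
\end{equation}
Let $a$ be a minimum point of $m$, and let $b\le T$ be the first zero of $m$ after $a$. Near every point of $[a,b)$ we have $m<0$, hence $v=0$ and $\ell=L$. By Lemma~\ref{lem:L}, for large $L$ there is no contact time in $[a,b)$. On this interval $\zeta=\xi=\omega m-m'$, and (A) and \eqref{eq:plow} give
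\[
m''=(\omega+i)m'-i(\omega m+p)\le(\omega+i)m'+CM .
\]
If $a>0$, then $m'(a)=0$. If $a=0$, then \eqref{eq:h} gives
\[
0\le h=\big(\omega w_0+L+\omega\sigma(0)\big)m(0)-\rho(0)p(0)-\sigma(0)m'(0).
\]
Since $m(0)<0$, $\sigma(0)>0$ and $\rho(0)\ge0$, it follows from \eqref{eq:plow} that $m'(0)\le CM$.

In both cases Gr\"onwall's lemma yields $m'\le C_1M$ on $[a,b)$. As $m(b)-m(a)=M$, we obtain $b-a\ge1/C_1$. This is impossible if $L$ is chosen from Lemma~\ref{lem:L} with $\delta=1/C_1$. Hence $m\ge0$, and then $q\ge0$ by \eqref{eq:q}.
\end{proof}

From now on $L$ is fixed as in Lemma~\ref{lem:sign}. Then $m\ell=0$, and (E) becomes
\begin{equation}\label{eq:H}
h=-v_M\phi(s)(m-p_0)^++(\omega w-\rho)m-q\rho+\zeta\sigma\qquad\text{a.e.}
\end{equation}
Since $\zeta$ is bounded, the right-hand side is continuous at every zero of $\sigma$. Thus
\begin{equation}\label{eq:H0}
h=Gm-v_M(m-p_0)^+-q\rho\qquad\text{whenever }\sigma=0 .
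\end{equation}

\begin{lemma}\label{lem:zeros}
Suppose that $\mu\ne0$, and let $t_c$ be the first contact time.
\begin{enumerate}[leftmargin=*]
\item If $t\in(0,T]$ is not a contact time and $m(t)=0$, then $m,p,\zeta$ vanish on the maximal contact-free interval containing $t$.
\item $m>0$ on $(0,t_c)$.
\item $p_0=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Away from the contact times, (A) is a Lipschitz differential system that admits the zero solution. So it suffices to show that $p(t)=\zeta(t)=0$. For $t=T$ this is (B). For $t<T$, the function $m\ge0$ is $C^1$ near $t$, so $m'(t)=0$ and $\zeta(t)=\xi(t)=0$. By (A),
\[
m'(\tau)=-i(t)p(t)(\tau-t)+o(\tau-t)\qquad\text{as }\tau\to t.
\]
Since $m\ge0$ and $p\ge0$, this forces $p(t)=0$.

(2) First, $m\not\equiv0$, for otherwise (A) and (B) would give $p\equiv\zeta\equiv0$ and $\mu=0$. Suppose that $m$ has a zero in $(0,t_c)$. By (1), the adjoint variables vanish on $[0,t_c)$. Then $h=0$ and $q(0)=0$. By \eqref{eq:q} we must have $\alpha=\omega$, so $q\equiv0$ and $G$ is a decreasing function of $i$ alone.

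We have $H=p_0v\phi(s)-mw'-p\rho+\zeta\sigma$ and $w'=-\sigma'-i\sigma-\rho$. Hence
\begin{equation}\label{eq:H1}
p_0v\phi(s)+m\sigma'+(im+\zeta)\sigma=0\qquad\text{a.e.}
\end{equation}
Let $(a,b)$ be a component of $\{m>0\}$. By (1), $a$ and $b$ are contact times. By \eqref{eq:H1}, $\sigma'\le-(i+\zeta/m)\sigma$ on $(a,b)$, so there $\sigma$ cannot pass from negative to positive values. Since $y\le c=y(a)=y(b)$, it follows that $y\equiv c$ on $(a,b)$.

Put $v_0:=(1-p_0)v_M$. On $(a,b)$ we have $\ell=0$ and $v=v_0$, by (D) and \eqref{eq:H1}. So \eqref{eq:s3} shows that $G=v_0$ at the level $y=c$, and therefore $G\ge v_0$ on $[0,T]$. Moreover $v\le v_0$ on $[0,t_c]$, by (D). On this interval \eqref{eq:s3} gives $\sigma'\ge-(i+\omega+v_0)\sigma$ as long as $\sigma>0$, whence $\sigma(t_c)>0$. This is absurd, because $t_c\le a<T$.

(3) Suppose that $p_0=0$. Then $c=\log i_M$ by (B). By (2) and (D), $v=v_M$ and $\ell=0$ on $(0,t_c)$. As $i_M>i_{\min}$, the rising phase ends at some $a<t_c$, where $G\le v_M$, $\rho>0$ and $m>0$. From \eqref{eq:h} and \eqref{eq:H0},
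\[
0\le(G(a)-v_M)m(a)-q(a)\rho(a).
\]
So $G(a)=v_M$ and $q(a)=0$, and the latter implies $\alpha=\omega$. Then $(\sigma,i)$ solves an autonomous planar system on $(0,t_c)$, and at time $a$ it is at an equilibrium. Thus $i(t_c)=i(a)=i_{\min}<i_M$, a contradiction.
\end{proof}

\begin{prop}[revocation has no value]\label{prop:nogap}
The minimum of $\cR_0$ equals $V_T$.
\end{prop}

\begin{proof}
Call this minimum $\widetilde V$. Clearly $\widetilde V\le V_T$. Let $\eps>0$ and let $(v,\ell,c)$ solve $\cR_\eps$. By (B) and (C), $\mu\neq0$, so Lemma~\ref{lem:zeros} applies. Let $a\in[t_c,T]$ be the first positive zero of $m$. Then $\ell=0$ on $(0,a)$, so the process solves \eqref{eq:model} up to time $a$.

If $a<T$, then $a$ is a contact time by Lemma~\ref{lem:zeros}(1). Near $a$ we have $m<1=p_0$, hence $v=0$. By \eqref{eq:s3}, feasibility forces $G(a)\le0$. Lemma~\ref{lem:hold}(1) now shows that $v1_{(0,a)}$ is feasible for $\cP^T$. This is also true if $a=T$. Since $\log i_0\le c\le\log i_M$,
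\[
V_T\le\int_0^Tv\phi(s)\,dt\le\widetilde V+\eps\log(i_M/i_0).
\]
Let $\eps\to0$.
\end{proof}

\subsection{Characterization of the optimal controls}

\begin{theorem}\label{thm:finite}
Assume $0\le\alpha\le\omega$, \eqref{eq:init}, $i_M>i_{\min}$ and $T<\infty$. Every nonzero optimal control for $\cP^T$ has the form \textup{(I)} or \textup{(II)}, and $i=i_M$ at some time in $(t_4,T]$.
\end{theorem}

\begin{proof}
Let $v$ be such a control. By Proposition~\ref{prop:nogap}, $(v,0,\log i_M)$ solves $\cR_0$. Take multipliers as in Lemma~\ref{lem:pmp}. If $\mu=0$, then $p_0=1$ and $m\equiv0$, so $v\equiv0$. Hence $\mu\ne0$, and we have $p_0=1$ and $p\ge m\ge0$. Also $\phi(s)=s$ along the trajectory.

\emph{Step 1: $m$ is unimodal between contacts.} On a contact-free interval, (A) gives
\[
m''=\big(\omega+i+v_M1_{\{m>1\}}\big)m'-i(\omega m+p)\qquad\text{a.e.}
\]
So there is a positive integrating factor $E$ such that $Em'$ is nonincreasing, and strictly decreasing where $m>0$.

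\emph{Step 2: vaccination is never interrupted.} Let $\hat t$ be the first time at which $\sigma=0$ and $G\le0$, with $\hat t=T$ if there is none. By Lemma~\ref{lem:hold}(1) and optimality, $v=0$ after $\hat t$. At a contact time $t<\hat t$ we have $\sigma=0$ and $G>0$. Then $m(t)\ge1$, since otherwise $v=0$ and $\sigma'>0$ near $t$.

It follows that $I:=\{t\in[0,\hat t):m(t)\ge1\}$ is an interval. Indeed, a gap in $I$ would be a contact-free interval on which $m'$ takes a negative value and later a positive one, against Step~1. We have $v=0$ outside $I$, so the endpoints of $I$ satisfy $t_1<t_4$.

If $t\in(t_1,t_4)$ is not a contact time, then $m(t)>1$, because Step~1 excludes a local minimum of value $1$. So $v=v_M$ near $t$. Since $m(t_4)\ge1$ and $m(T)=0$, we have $t_4<T$. There is a contact time in $(t_4,T]$, for otherwise Lemma~\ref{lem:zeros}(1) would give $m(t_4)=0$. Finally,
\begin{equation}\label{eq:rise}
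\sigma>0\quad\text{on }[0,t_1].
\end{equation}
Indeed, at a first zero of $\sigma$ reached with the null control we would have $G\le0$, whereas $t_1<\hat t$.

\emph{Step 3: the contact times in $(t_1,t_4)$ form an interval.} Otherwise there are contact times $a<b$ in $(t_1,t_4)$ such that $i<i_M$ and $v=v_M$ on $(a,b)$. By Lemma~\ref{lem:noreturn}, this requires that $\alpha<\omega$ and that $\rho$ be negative somewhere in $(a,b)$.

Since $\alpha r_0<i_M$ and $i\le i_M$, we have $\alpha r<i_M$ at all times. So $\rho>0$ at contact times, and we recall that $\rho(0)\ge0$. Hence $e^{\alpha t}\rho$ attains its negative minimum over $[0,b]$ at some $\tau\in(0,b)$ that is not a contact time. By \eqref{eq:rho}, $\sigma(\tau)=0$, and by \eqref{eq:rise}, $\tau>t_1$. Thus $m(\tau)>1$ and $v=v_M$ near $\tau$. The second order condition at the minimum gives $G(\tau)-v_M=\sigma'(\tau)\ge0$. Moreover $q(\tau)>0$ by \eqref{eq:q}. So \eqref{eq:H0} at $\tau$ yields
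\[
h\ge v_M-q(\tau)\rho(\tau)>v_M .
\]
At the end of the rising phase, on the other hand, $G\le v_M$ and $\rho>0$. There \eqref{eq:H0} yields
\[
h\le v_M\big(m-(m-1)^+\big)\le v_M .
\]
This contradiction proves the claim.

\emph{Step 4: the closing campaign.} If $(t_1,t_4)$ contains at most one contact time, $v$ has the form (I). Otherwise these contact times form an interval with endpoints $t_2<t_3$. On $(t_2,t_3)$ we have $\sigma=0$ and $v=G=\omega w+\alpha r-i_M>0$. By \eqref{eq:rise}, $t_1<t_2$.

Suppose that $t_3=t_4$. Then $v=0$ after $t_3$, and there is a later contact time. By Lemma~\ref{lem:noreturn}, $i\equiv i_M$ on an interval to the right of $t_3$, and $G\equiv0$ there by \eqref{eq:s1}. But $G'=-(\omega-\alpha)\rho$ and $\rho>0$ on that interval, so $\alpha=\omega$. Then $G$ depends only on $i$, and it vanishes on $(t_2,t_3)$ as well. This is a contradiction, so $t_3<t_4$ and $v$ has the form (II).
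\end{proof}

\begin{remark}[the SIRS and SIR models]\label{rem:sirs}
Let $\alpha=\omega$, so that $G=(1+\omega)(i_*-i)$ and $q\equiv0$. If $i_M\ge i_*$, the holding rate in (II) cannot be positive, and only the form (I) occurs. Suppose in addition that $i(T)<i_M$, so that $h=0$. If $t_1>0$, then $m(t_1)=1$ and $m'(t_1)\ge0$, and \eqref{eq:H} at $t_1$ reads $G=\sigma m'\ge0$. A delayed campaign therefore starts at a prevalence $i(t_1)\le i_*$. For $\alpha=\omega=0$ this forces $t_1=0$, and we recover the immediate campaign of \cite{DFG} for the cost in doses.
\end{remark}

\subsection{Necessity of the condition on the waning rates}\label{ss:sharp}

\begin{theorem}\label{thm:sharp}
Let $\alpha>\omega>0$ and $K>1$. There are $v_M$, an initial state satisfying \eqref{eq:init} and $i_M>i_{\min}$ such that, for all large $T<\infty$, problem $\cP^T$ has optimal controls, and none of them is zero or of the form \textup{(I)} or \textup{(II)}.
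\end{theorem}

\begin{proof}
Put $i_\omega:=\omega(K-1)/(1+\omega)<i_*$ and fix $i_M\in(i_\omega,i_*)$. We have
\[
G=(1+\omega)(i_\omega-i)+(\alpha-\omega)r .
\]
Choose $\delta>0$ such that $G<0$ when $i=i_M$ and $r\le2\delta i_M$. Let $r_0=w_0=0$. Since $K-i_M>1$, we can take $i_0<i_M$ so close to $i_M$ that the uncontrolled prevalence exceeds $i_M$ before time $\delta$. The null control is then infeasible for $T\ge\delta$.

Under $v_M$ we have $s'\le\alpha(K-s)-v_Ms$. So $s\le1/2$ once a campaign has lasted a time $\theta$, where $\theta\to0$ as $v_M\to\infty$. Choose $v_M\ge\alpha K$ with $\theta<\delta$ and $i_0e^{K\theta}<i_M$. Then $i_{\min}<i_M$.

A feasible control of the form (II) would have $t_2\le2\delta$, hence $G(t_2)<0$. This is impossible, since $v=G$ while $i\equiv i_M$.

Now consider a feasible control of the form (I). Since $r\le i_M/\alpha$,
\begin{equation}\label{eq:drift}
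y'=K-1-i-r-w\ge g-w,\qquad g:=(1+1/\alpha)(i_*-i_M)>0 .
\end{equation}
As $\int_{t_4}^Tw\,dt\le K/\omega$, we get $i(t)\le i_Me^{K/\omega-g(T-t)}$ on $(t_4,T)$. Also $t_1\le\delta$, and $i$ decays exponentially on $(t_1+\theta,t_4)$. So $\int_0^Ti\,dt$ is bounded independently of $T$ and of the control. By \eqref{eq:bal}, the cost is at least $\chi i_*T-C$.

A cheaper control is the following. Apply $v_M$ until $s<1$ and $i<i_\omega$. Then apply the null control until $\sigma=0$, which happens in finite time by \eqref{eq:drift}, at a level $\iota<i_\omega$. Then hold this level with $v=G$. This is admissible, because $G>0$ at the level $\iota$ and $G=\omega w+\alpha r-\iota\le\alpha K$. The control is feasible, and by \eqref{eq:bal} its cost is at most $\chi(i_*-\iota)T+C$. For large $T$ it beats every control of the form (I).
\end{proof}

\section{The problem on an infinite horizon}\label{sec:inf}

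In this section $0\le\alpha\le\omega$, $\omega>0$ and $i_M>i_{\min}$. A state is \emph{safe} if the null control keeps $i\le i_M$ forever from that state.

\subsection{Reduction to a finite horizon}

\begin{lemma}\label{lem:safe}
Let $i_M>i_*$ and $N\ge0$. There is $T_0$ such that every control feasible on $[0,T_0]$ with $J_{T_0}\le N$ leads to a safe state by time $T_0$. If $\alpha>0$ and $J_\infty(v)<\infty$, then $(s,i,r,w)\to(1,i_*,i_*/\alpha,0)$.
\end{lemma}

\begin{proof}
Let $\alpha=0$. Then $s+w$ is decreasing, so a state with $s+w\le1$ and $i\le i_M$ is safe. As long as $s+w>1$ we have $y'\ge-w$, and $\omega\int w\,dt\le K+N$. Hence $r'=i\ge i_0e^{-(K+N)/\omega}$. Since $r\le K$, this lasts a bounded time.

Let $\alpha>0$ and
\[
\cL:=\tfrac12\sigma^2+(1+\alpha)\big(i-i_*-i_*\log(i/i_*)\big)+Kw .
\]
By \eqref{eq:s2} and $-1\le\sigma\le K-1$,
\[
\cL'\le-\alpha\sigma^2-\omega w+(K+1)vs .
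\]
So the trajectory stays in the compact set $Q=\{\cL\le\cL(0)+(K+1)N\}$. Under the null control $\cL$ decreases to $0$ by LaSalle's principle, uniformly on $Q$ by Dini's theorem.

Fix $\eta>0$. By continuous dependence there are $\theta,\eta'>0$ with the following property: if a time window of length $\theta$ starts in $Q$ and contains at most $\eta'$ doses, then $\cL<\eta$ at its end. Among more than $N/\eta'$ consecutive windows, one contains at most $\eta'$ doses. For small $\eta$ all states with $\cL<\eta$ are safe, because $i_*<i_M$. This gives $T_0$. If $J_\infty(v)<\infty$, all late windows contain at most $\eta'$ doses, so $\cL\to0$.
\end{proof}

\begin{theorem}\label{thm:infinite}
Assume $0\le\alpha\le\omega$, $\omega>0$, \eqref{eq:init} and $i_M>\max\{i_{\min},i_*\}$. Then $V_\infty<\infty$. For all large $T$, the optimal controls for $\cP^\infty$ are exactly those for $\cP^T$, extended by zero. In particular, the nonzero ones satisfy the conclusion of Theorem~\ref{thm:finite}, and $t_4$ is the first time at which the state is safe.
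\end{theorem}

\begin{proof}
If $i_M\ge i_{\max}$, the null control is feasible. Otherwise Theorem~\ref{thm:via}(3), followed by Lemma~\ref{lem:hold}, gives a feasible control that vanishes after a finite time. So $V_\infty<\infty$.

Take $T_0$ from Lemma~\ref{lem:safe} with $N=V_\infty$, and let $T\ge T_0$. An optimal control for $\cP^T$ costs $V_T\le V_\infty$, so it reaches a safe state. By optimality it vanishes from the first time at which it does so. Its extension by zero is then feasible on $[0,\infty)$, which proves that $V_T=V_\infty$. Conversely, if $v$ is optimal for $\cP^\infty$, then $V_\infty\ge J_T(v)\ge V_T=V_\infty$. So $v$ is optimal for $\cP^T$ and vanishes after $T$.
\end{proof}

When natural immunity wanes, a moderate cost of infections has no effect on the optimal policy.

\begin{cor}\label{cor:inf}
Under the assumptions of Theorem~\ref{thm:infinite}, let $\alpha>0$ and $0\le\lambda_i<\chi\lambda_v$. For every feasible control the limit
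\[
\lim_{T\to\infty}\int_0^T\big(\lambda_v vs+\lambda_i(i-i_*)\big)\,dt
\]
exists in $(-\infty,\infty]$, and its minimizers are the optimal controls for $\cP^\infty$.
\end{cor}

\begin{proof}
By \eqref{eq:bal}, the integral equals
\[
(\lambda_v-\lambda_i/\chi)J_T(v)+(\lambda_i/\chi)\big(\Theta(T)-\Theta(0)\big).
\]
If $J_\infty(v)=\infty$, this tends to $\infty$, because $\Theta$ is bounded below. Otherwise, by Lemma~\ref{lem:safe}, $\Theta(T)$ has a limit that does not depend on $v$.
\end{proof}

\subsection{Occurrence of the five phases}

Put $f(s):=s-1-\log s$. Then $f(K)$ is the classical peak of an uncontrolled SIR epidemic with an infinitesimal seed. The condition on $v_M$ below says that permanent vaccination at the maximal rate eliminates the infection.

\begin{prop}\label{prop:five}
Let $0\le\alpha\le\omega$, $\omega>0$, $r_0=w_0=0$, $v_M>\omega(K-1)$ and $0<\bar\imath<f(K)$. Put $\Lambda:=e^{K/(\omega+v_M)}$. There is $\eta\in(0,\bar\imath]$, depending only on $K,\omega,v_M,\bar\imath$, with the following properties.
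\begin{enumerate}[leftmargin=*]
\item If $\max\{i_{\min},i_*\}<i_M\le\bar\imath$, every optimal control for $\cP^\infty$ is nonzero and satisfies $i(t_1)\ge\min\{\eta,i_M/\Lambda\}$. In particular $t_1\to\infty$ as $i_0\to0$.
\item If $i_*<i_M<\eta$ and $i_0<i_M/\Lambda$, then $i_M>i_{\min}$, and every optimal control for $\cP^\infty$ has the form \textup{(II)} with $t_1>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Under the null control, and while $s>1$,
\begin{equation}\label{eq:F}
\big(f(s)+i\big)'=(1-1/s)(\omega w+\alpha r)\ge0 .
\end{equation}
So from any state with $s>1$ the uncontrolled prevalence has supremum at least $f(s)+i$. Since $f(s_0)+i_0\ge f(K)>\bar\imath$, the null control is infeasible.

During a campaign starting at $t_1$ we have $s'\le\omega K-(\omega+v_M)s$, and therefore
\begin{equation}\label{eq:decay}
i(t)\le\Lambda\,i(t_1)\,e^{-d(t-t_1)},\qquad d:=1-\frac{\omega K}{\omega+v_M}>0 .
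\end{equation}
Hence $i_{\min}\le\Lambda i_0$, and $i(t_1)\ge i_M/\Lambda$ for the form (II).

Now let an optimal control have the form (I). Below, $o(1)$ denotes quantities that tend to $0$ with $i(t_1)$, uniformly in $\alpha,i_0,i_M,t_1,t_4$. By \eqref{eq:rise} and \eqref{eq:F}, $f(s(t_1))\ge f(K)-i(t_1)$, so $r(t_1)=o(1)$. By \eqref{eq:decay} and $r'\le i$, we get $i(t_4)+r(t_4)=o(1)$.

Fix $\theta$ such that $s_\theta:=K-2Ke^{-\omega\theta}$ satisfies $s_\theta>1$ and $f(s_\theta)>\bar\imath$. At time $t_4+\theta$ we have $w\le Ke^{-\omega\theta}$, and still $i+r=o(1)$ because $i'\le Ki$. So $s(t_4+\theta)\ge s_\theta$ if $i(t_1)$ is smaller than a suitable $\eta\le\bar\imath$. Then \eqref{eq:F} contradicts feasibility. Thus $i(t_1)\ge\eta$ for the form (I), and both claims follow from Theorem~\ref{thm:infinite}.
\end{proof}

\subsection{Thresholds below the endemic level}

If $i_M<i_*$, the balance law shows that every control feasible on $[0,\infty)$ has infinite cost. Long finite horizons are described by the next result.

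\begin{theorem}\label{thm:endemic}
Assume $0<\alpha\le\omega$, \eqref{eq:init} and $i_{\min}<i_M<i_*$, and let $\bar v=\chi(i_*-i_M)$. There is $C$ such that, for all large $T<\infty$, we have $|V_T-\bar vT|\le C$, and every optimal control for $\cP^T$ has the form \textup{(II)} with $t_2\le C$ and $T-t_3\le C$.
\end{theorem}

\begin{proof}
By \eqref{eq:bal},
\begin{equation}\label{eq:bal2}
\int_a^bvs\,dt=\bar v\,(b-a)+\chi\int_a^b(i_M-i)\,dt+\Theta(b)-\Theta(a).
\end{equation}
Hence $V_T\ge\bar vT-C$. In particular the null control is not feasible on $[0,\infty)$, so $i_M<i_{\max}$. The control of Theorem~\ref{thm:via}(3) reaches $i_M$ with $\sigma=0$ and $\bar v\le G\le v_M$. By Lemma~\ref{lem:hold}(2), this level can be held forever. Thus $V_T\le\bar vT+C$.

By \eqref{eq:bal2}, optimal trajectories satisfy $\int_0^T(i_M-i)\,dt\le C$. Since $y'\ge-1$, this bounds $y$ from below, uniformly in $T$. So $y$ and $\Theta$ are uniformly bounded, and on every interval
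\[
\int_a^bvs\,dt=\bar v\,(b-a)+O(1),\qquad\int_a^bs\,dt=b-a+O(1).
\]
As $0<\bar v<v_M$, the intervals on which $v\equiv0$ or $v\equiv v_M$ have uniformly bounded length. Theorem~\ref{thm:finite} completes the proof.
\end{proof}

\section{Conclusions}

For a growing epidemic, a threshold above the least viable one, and a cost that counts doses, the results can be summarized as follows.
\begin{itemize}[leftmargin=*]
\item If vaccine protection wanes at least as fast as natural immunity, an optimal programme on a finite horizon is never interrupted. It is a single campaign, or two campaigns joined by a period at the ICU threshold. This fails for suitable data whenever $\alpha>\omega>0$.
\item Under the same condition on the waning rates, a period of vaccination at the threshold is always followed by a closing campaign at the maximal rate.
\item If moreover $\omega>0$ and $i_M>i_*$, the classification extends to the infinite horizon. The stopping rule of \cite{DFG} survives, since vaccination ends as soon as the state is safe. The starting rule does not: in the setting of Proposition~\ref{prop:five}, one waits until prevalence has reached a level bounded below independently of the seed.
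\end{itemize}
Uniqueness of the optimal control remains open, as does the case of initial states that violate \eqref{eq:init}.

\end{document}
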